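# CATE Lasso Revisited: A Short Proof of a Corrected Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A *conditional average treatment effect* (CATE) measures how the effect of a binary treatment varies with covariates. The CATE Lasso of Kato and Imaizumi (2023) estimates it when both potential outcomes follow linear models and only the difference of their coefficients is sparse. The main theorem of that paper is an oracle inequality for this estimator. That theorem is false as stated, because it omits the bias of the first-step interpolating estimator. Under the same assumptions, we prove a corrected inequality that bounds the error from both sides. The proof consists of the optimality equation, one tail bound, and one inner product. It gives the original conclusion, with constants 12 and 4, whenever the treated covariates lie in the span of the control covariates. For every other design, we show that the original conclusion fails at some parameter value, whatever the constants.

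## 1 Introduction

Treatment effects often differ between individuals, and the CATE describes this variation. When both potential outcomes are linear in the covariates, so is the CATE, and any coefficient shared by the two outcomes cancels. The CATE can therefore be sparse although neither outcome model is. Kato and Imaizumi (2023), hereafter KI, call this *implicit sparsity*.

Their CATE Lasso fits the control group by minimum-norm least squares and then applies the Lasso to the residuals of the treated group. Their main result, Theorem 6.4, asserts the usual Lasso error bounds with no restriction on the shared coefficients or on the rank of the control design. Their Theorem 6.5 is its random-design counterpart.

Our aim is a simpler proof of the main result. **No proof of the statement as printed is possible, because it is false.** The first step misses the component of the control coefficient that lies in the kernel of the control design. The second step then mistakes that component for a treatment effect.

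Our contribution is a correct statement with a short, self-contained proof (Theorem 5.3). It keeps the estimator, the assumptions, the range of penalties, and the probability level of KI, and it adds one bias term. The proof needs no basic-inequality lemma and no argument that the error lies in a cone. The same computation gives a lower bound, so the bias term cannot be removed. We also identify exactly the designs for which the printed theorem holds, and prove it in full for them (Corollaries 5.4 and 5.5).

**Organization.** Sections 2 and 3 give the model and the notation. Section 4 recalls the estimator and computes the bias of its first step. Section 5 states the results, Section 6 discusses earlier work, and Section 7 concludes. The whole proof of the main theorem is in Appendix A. Appendices B and C prove the complementary results.

## 2 Problem Setting

### 2.1 Potential Outcomes and Observations

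A unit has covariates $X\in\mathbb R^p$, a treatment indicator $D\in\{0,1\}$, and potential outcomes $Y^1,Y^0$. For $n$ units we observe $(Y_i,D_i,X_i)$, where $Y_i=D_iY_i^1+(1-D_i)Y_i^0$. The covariates and assignments are non-random unless stated otherwise.

### 2.2 Linear Regression Models with Implicit Sparsity

For $d\in\{0,1\}$, let
$$
Y_i^d=X_i^\top\beta_0^d+\varepsilon_i^d. \tag{1}
$$
The CATE is $f_0(x)=x^\top\beta_0$, where $\beta_0:=\beta_0^1-\beta_0^0$. Let $\mathcal S_0$ be the support of $\beta_0$ and $s_0:=|\mathcal S_0|$. The separability assumption of KI says that $\beta_0^1$ and $\beta_0^0$ agree outside $\mathcal S_0$. It leaves $\beta_0^0$ arbitrary.

**Assumption 2.1 (Errors).** The errors are mutually independent and independent of the covariates and assignments. For some $\sigma_0,\sigma_1>0$, we have $\mathbb E\exp(a\varepsilon_i^d)\le\exp(a^2\sigma_d^2/2)$ for all $a\in\mathbb R$.

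KI speak of sub-Gaussian errors with variance $\sigma_d^2$. We read this as the variance proxy, which is how their Lemma A.2 uses it. The two readings agree for Gaussian errors, and all our counterexamples apply to that case.

## 3 Notation

Let $m_d$ be the number of units with $D_i=d$. Their covariates, outcomes, and errors form $\mathbf X_d\in\mathbb R^{m_d\times p}$, $\mathbf Y_d$, and $\boldsymbol\varepsilon_d$. The $j$-th column of $\mathbf X_1$ is $\mathbf x_j$, the $j$-th standard basis vector is $e_j$, and $\mathbf X_0^\dagger$ is the pseudoinverse of $\mathbf X_0$. The vector $v_{\mathcal S}$ equals $v$ on $\mathcal S$ and is zero elsewhere. We put
$$
\widehat\Sigma_d:=\mathbf X_d^\top\mathbf X_d/n,\qquad \|v\|_n:=\|\mathbf X_1v\|_2/\sqrt n,\qquad A:=\mathbf X_1\mathbf X_0^\dagger .
$$
We use two noise levels:
$$
\sigma^2:=\sigma_1^2+\sigma_0^2\|A\|_{\rm op}^2,\qquad
(\sigma^\dagger)^2:=\sigma_1^2+\sigma_0^2\operatorname{tr}\big((\mathbf X_0^\top\mathbf X_0)^\dagger\mathbf X_1^\top\mathbf X_1\big).
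$$
The second is that of KI. Its trace term equals $\|A\|_F^2$, so $\sigma\le\sigma^\dagger$.

## 4 Lasso for CATE Estimation

### 4.1 The CATE Lasso

For $\lambda>0$, the estimator of KI is
$$
\widehat\beta^0:=\mathbf X_0^\dagger\mathbf Y_0,\qquad
\widehat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\Big\{\|\mathbf Y_1-\mathbf X_1(\widehat\beta^0+\beta)\|_2^2/n+2\lambda\|\beta\|_1\Big\}. \tag{2}
$$
KI also multiply the loss by a weight $\delta\in(0,1)$, which they absorb into $\lambda$ in their analysis. We do the same. To restore the weight, replace $\lambda$ by $\lambda/\delta$ below.

Our results hold for every minimizer. We write $h:=\widehat\beta-\beta_0$, so that $|x^\top\widehat\beta-f_0(x)|\le\|x\|_\infty\|h\|_1$.

### 4.2 Bias of the Interpolating Estimator

Substituting (1) into the first step gives
$$
\widehat\beta^0=\beta_0^0-b+\mathbf X_0^\dagger\boldsymbol\varepsilon_0,\qquad b:=(I-\mathbf X_0^\dagger\mathbf X_0)\beta_0^0. \tag{3}
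$$
Here $b$ is the projection of $\beta_0^0$ onto $\ker\mathbf X_0$. The first display in the proof of Lemma A.1 of KI drops the term $\mathbf X_1b$ between its second and third lines.

We measure the part of this bias that a penalty of size $\mu\ge0$ cannot suppress by
$$
\Delta(\mu):=\min\big\{\|u\|_n:\ u\in\mathbb R^p,\ \|\widehat\Sigma_1(b-u)\|_\infty\le\mu\big\}. \tag{4}
$$
The minimum is attained because the feasible values of $\mathbf X_1u$ form a nonempty closed set. The function $\Delta$ is non-random, nonincreasing, and at most $\|b\|_n$. It vanishes for $\mu\ge\|\widehat\Sigma_1b\|_\infty$.

## 5 Theoretical Results

We use the design assumption of KI, which includes the compatibility condition of Bühlmann and van de Geer (2011).

**Assumption 5.1 (Design).** There are $M,\phi_0>0$ such that $\|\mathbf x_j\|_2^2\le nM^2$ for all $j$, and
$$
\|v_{\mathcal S_0}\|_1\le\sqrt{s_0}\,\|v\|_n/\phi_0\quad\text{whenever}\quad\|v_{\mathcal S_0^c}\|_1\le3\|v_{\mathcal S_0}\|_1 .
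$$

KI further assume that $(\mathbf X_0^\top\mathbf X_0)^\dagger\mathbf X_1^\top\mathbf X_1$ has finite entries, which is true of every design. Their Theorem 6.4 asserts that, for $t>0$ and $\lambda\ge3M\sigma^\dagger\sqrt{2(t^2+\log p)/n}$, the bounds
$$
\|h\|_1\le C_1\lambda s_0/\phi_0^2,\qquad\|h\|_n^2\le C_2\lambda^2s_0/\phi_0^2 \tag{5}
$$
hold with probability at least $1-2e^{-t^2}$, where $C_1,C_2$ are universal constants.

**Example 5.2 (Counterexample).** Let $n$ be even and $p=2n$, and let the errors be standard normal. Half of the units are treated and have $X_i=e_1$. The others have $X_i=e_2$. Take $\beta_0^0=e_1$ and $\beta_0^1=2e_1$.

All the assumptions hold, with $s_0=1$, $M^2=\phi_0^2=1/2$, and $\sigma^\dagger=1$. Since $\mathbf X_1\widehat\beta^0=0$, the first coordinate of $\widehat\beta$ is the mean treated outcome, soft-thresholded at $2\lambda$. Fix $t=1$ and take the smallest permitted $\lambda$, which tends to zero. That coordinate then converges in probability to $2$, although its target is $1$. Both bounds in (5) fail with probability tending to one.

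The following theorem replaces (5). Its proof is in Appendix A.

**Theorem 5.3 (Oracle inequality).** *Assume model (1) with Assumptions 2.1 and 5.1. Let $t>0$ and*
$$
\lambda\ge3M\sigma\sqrt{2(t^2+\log p)/n}, \tag{6}
$$
*and put $K:=2\lambda\sqrt{s_0}/\phi_0+\Delta(\lambda/12)$. With probability at least $1-2e^{-t^2}$,*
$$
\Delta(4\lambda/3)\le\|\widehat\beta-\beta_0\|_n\le K\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|_1\le3K^2/\lambda .
$$

Because $\sigma\le\sigma^\dagger$, condition (6) covers every penalty allowed by KI.

**Corollary 5.4 (The original bounds).** *Under the conditions of Theorem 5.3, suppose that $\|\widehat\Sigma_1b\|_\infty\le\lambda/12$. Then (5) holds with $C_1=12$ and $C_2=4$, with probability at least $1-2e^{-t^2}$. In particular, this is so for every $\beta_0^0$ if*
$$
\ker\mathbf X_0\subseteq\ker\mathbf X_1. \tag{7}
$$

*Proof.* We have $\Delta(\lambda/12)=0$, so $K^2=4\lambda^2s_0/\phi_0^2$. Condition (7) gives $\mathbf X_1b=0$. ∎

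Condition (7) says that each treated covariate vector lies in the span of the control covariate vectors. It holds when $\mathbf X_0$ has rank $p$. It also holds in any dimension under exact matching. If the covariates are drawn independently from a density, it fails almost surely on the event that $m_0<p$ and $m_1\ge1$.

The next result, proved in Appendix B, shows that the correction is sharp.

**Corollary 5.5 (Sharpness).** *Fix a design, a vector $\beta_0$, and error distributions satisfying Assumptions 2.1 and 5.1.*

*(i) Suppose that (7) fails. For any $\lambda,C_1,C_2,\eta>0$, there is a $\beta_0^0$ for which each bound in (5) has probability at most $\eta$.*

*(ii) Fix also $\beta_0^0$, and let $t,\lambda$ satisfy (6). Suppose that the second bound in (5) holds for some $C_2$ with probability greater than $2e^{-t^2}$. Put $\kappa:=2+\sqrt{C_2}/16$. Then, at every penalty $\lambda'\ge16\lambda$, Theorem 5.3 yields (5) with constants $3\kappa^2$ and $\kappa^2$.*

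By part (i), the designs satisfying (7) are exactly those for which the printed theorem is true. Part (ii) concerns a single parameter value at which (5) happens to hold. Theorem 5.3 recovers the bounds there too, after multiplying the penalty by 16.

*Remark.* No other estimator satisfies the printed theorem either. The reason was observed by Gao and Wang (2022) for two-sample testing. Suppose that $X_1,\dots,X_n$ are linearly independent and $\beta_0\ne0$. Given $a>0$, choose $v$ with $\mathbf X_0v=0$ and $\mathbf X_1v=-a\mathbf X_1\beta_0$. The pairs $(\beta_0^0,\beta_0)$ and $(\beta_0^0+v,(1+a)\beta_0)$ have the same $\mathcal S_0$ and give the same distribution of the data. For large $a$, the two $\ell_1$-balls prescribed by (5) are disjoint, so an estimator cannot lie in each with probability above $1/2$.

Finally, we consider random designs, with i.i.d. pairs $(X_i,D_i)$ and $n,p\to\infty$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The proof of the next theorem is in Appendix C.

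**Theorem 5.6 (Random design).** *Assume model (1) and Assumption 2.1, with $\sigma_0,\sigma_1$ fixed.*

*(i) Let $\Sigma:=\mathbb E[XX^\top]$. Suppose that, for fixed $\varphi,\Lambda,B,L>0$ and all $v$,*
$$
\varphi\le\mathbb P(D=1\mid X)\le1-\varphi,\quad\Sigma\succeq\Lambda^2I,\quad\max_j\Sigma_{jj}\le B,\quad\|v^\top X\|_{\psi_2}\le L\sqrt{v^\top\Sigma v}.
$$
*There are constants $c,C>0$ such that, for $p\le cn$ and $\lambda=C\sqrt{\log(p)/n}$,*
$$
\|h\|_1=O_P\big(s_0\sqrt{\log(p)/n}\big),\qquad\|h\|_n^2=O_P\big(s_0\log(p)/n\big).
$$

*(ii) Let $p=n^3$, let $X$ be uniform on $\{-1,1\}^p$, and let $D$ be an independent fair coin. Take standard normal errors, $\beta_0^0=e_p$, and $\beta_0\in\{0,e_1\}$. For any penalties $\lambda\to0$, with probability tending to one, Assumption 5.1 holds with $M=1$ and $\phi_0^2=1/4$, and yet*
$$
\|h\|_1\ge\|h\|_n\ge1/4 .
$$

Part (i) gives the rates in Theorem 6.5 of KI under a restriction on the dimension. Part (ii) refutes that theorem in a randomized experiment with bounded coefficients. The choice $\beta_0=0$ meets its printed condition $s_0=o(\sqrt{\log(p)/n})$. Both choices meet the presumably intended condition $s_0=o(\sqrt{n/\log p})$.

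## 6 Related Work

### 6.1 Sparse Differences of Regression Coefficients

The model, the estimator, and the idea of treating the control errors as part of the second-step noise are taken from KI. Earlier, Bastani (2021) studied the same two steps for transfer learning. She assumes that the first-step Gram matrix is positive definite, which implies (7), and handles the first-step error as approximate sparsity. Gao and Wang (2022) test for a sparse difference between dense coefficient vectors and explain why the total sample size must exceed $p$. Kato (2024) estimates a sparse CATE from doubly robust pseudo-outcomes. We know of no earlier correction of the theorem of KI.

### 6.2 Proofs of Oracle Inequalities

Three existing arguments are close to ours.

- **The basic inequality and the cone** (Bühlmann and van de Geer, 2011, Section 6.2). One compares two values of the objective, shows that the error lies in a cone, and applies compatibility. KI follow this route in three lemmas.
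- **The optimality conditions** (Koltchinskii et al., 2011; van de Geer, 2014, Theorems 1.3.1–1.3.2). We borrow this starting point. The proofs in the latter reference handle approximation error through a case distinction, a three-point identity, and a cone argument. Our bound needs none of these steps.
- **Conditions valid for all vectors** (Juditsky and Nemirovski, 2011; de Castro, 2013). Inequality (9) below has the form of de Castro's universal distortion property, which he relates to compatibility. We also follow him in finishing by maximizing a quadratic.

The last argument is the shortest we know for the ordinary Lasso. When $\mathbf X_1b=0$, our upper bound is that argument with its basic-inequality lemma replaced by a one-line estimate of a subgradient, which is a modest saving. What we add is that the same inner product absorbs the interpolation bias, and the same equation proves that the bias is unavoidable.

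The program (4) is a form of the dual of the noiseless Lasso (Osborne et al., 2000), and its constraint is that of the Dantzig selector (Candès and Tao, 2007). For other lower bounds on the Lasso error, see Bellec (2018) and van de Geer (2018).

## 7 Conclusion

The oracle inequality of KI holds for all values of the common parameters exactly when the treated covariates lie in the span of the control covariates. For a general design, one bias term repairs it, and the upper and lower bounds both follow from the optimality equation. A remaining question is which natural restrictions on $\beta_0^0$ and on the covariate distribution make $\Delta$ small when $p>n$.

## Appendix A. Proof of Theorem 5.3

**Optimality equation.** By (1) and (3), the residual in (2) at $\widehat\beta$ is $\mathbf X_1(b-h)+\boldsymbol\varepsilon_1-A\boldsymbol\varepsilon_0$. The first-order condition for (2) is therefore
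$$
\widehat\Sigma_1(b-h)+w=\lambda z,\qquad w:=\mathbf X_1^\top(\boldsymbol\varepsilon_1-A\boldsymbol\varepsilon_0)/n, \tag{8}
$$
for some $z$ with $|z_j|\le1$ and $z_j\widehat\beta_j=|\widehat\beta_j|$ for all $j$.

**Tail bound.** By independence, $nw_j$ is sub-Gaussian with variance proxy $\sigma_1^2\|\mathbf x_j\|_2^2+\sigma_0^2\|A^\top\mathbf x_j\|_2^2\le nM^2\sigma^2$. The Chernoff bound, a union bound, and (6) give
$$
\mathbb P\big(\|w\|_\infty>\lambda/3\big)\le2p\exp\Big(-\frac{n\lambda^2}{18M^2\sigma^2}\Big)\le2e^{-t^2}.
$$
From now on, suppose that $\|w\|_\infty\le\lambda/3$. By (8), $h$ is feasible in (4) for $\mu=4\lambda/3$. This is the lower bound.

**Inner product.** Every $v\in\mathbb R^p$ satisfies
$$
\|v_{\mathcal S_0}\|_1\le\tfrac14\|v\|_1+\sqrt{s_0}\,\|v\|_n/\phi_0, \tag{9}
$$
because Assumption 5.1 applies to $v$ as soon as $\|v_{\mathcal S_0}\|_1\ge\frac14\|v\|_1$. Outside $\mathcal S_0$ we have $h_j=\widehat\beta_j$, so $z_jh_j=|h_j|$. On $\mathcal S_0$ we have $z_jh_j\ge-|h_j|$. Hence
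$$
z^\top h\ge\|h\|_1-2\|h_{\mathcal S_0}\|_1\ge\tfrac12\|h\|_1-2\sqrt{s_0}\,\|h\|_n/\phi_0 .
$$
Let $u$ attain $\Delta(\lambda/12)$, and take the inner product of (8) with $h$. The Cauchy–Schwarz and Hölder inequalities give
$$
\begin{aligned}
\|h\|_n^2&=h^\top\widehat\Sigma_1u+h^\top\big(\widehat\Sigma_1(b-u)+w\big)-\lambda z^\top h\\
&\le K\|h\|_n+\big(\tfrac1{12}+\tfrac13-\tfrac12\big)\lambda\|h\|_1 .
\end{aligned}
$$
Consequently,
$$
0\le\tfrac{\lambda}{12}\|h\|_1\le\|h\|_n\big(K-\|h\|_n\big)\le K^2/4 ,
$$
which gives both $\|h\|_n\le K$ and $\|h\|_1\le3K^2/\lambda$. ∎

## Appendix B. Proof of Corollary 5.5

**Part (i).** Since $\|\mathbf x_j\|_2\le M\sqrt n$, the Cauchy–Schwarz and triangle inequalities give, for every $v$,
$$
\|\widehat\Sigma_1v\|_\infty\le M\|v\|_n\le M^2\|v\|_1. \tag{10}
$$
Choose $v\in\ker\mathbf X_0$ with $\mathbf X_1v\ne0$. Then $\widehat\Sigma_1v\ne0$. For $a>0$, set $\beta_0^0=av$ and $\beta_0^1=av+\beta_0$. The assumptions are unaffected, and $b=av$. Equation (8) is valid for every $\lambda>0$, so
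$$
M^2\|h\|_1\ge M\|h\|_n\ge\|\widehat\Sigma_1h\|_\infty\ge a\|\widehat\Sigma_1v\|_\infty-\|w\|_\infty-\lambda .
$$
Neither $w$ nor the right-hand sides of (5) depend on $a$. The probability of each bound in (5) therefore tends to zero as $a\to\infty$.

**Part (ii).** The event of the second bound in (5) and the event of Theorem 5.3 have probabilities summing to more than one, so they intersect. Since $\Delta$ is non-random and nonincreasing,
$$
\Delta(\lambda'/12)\le\Delta(4\lambda/3)\le\sqrt{C_2}\,\lambda\sqrt{s_0}/\phi_0 .
$$
At the penalty $\lambda'$, we thus have $K\le\kappa\lambda'\sqrt{s_0}/\phi_0$. ∎

## Appendix C. Proof of Theorem 5.6

**Part (i).** We use the following result (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $Z_1,\dots,Z_n\in\mathbb R^p$ be i.i.d., with $\|v^\top Z_1\|_{\psi_2}\le L$ for all unit vectors $v$. There are $c_L,C_L>0$, depending only on $L$, such that for each $\tau\ge0$, with probability at least $1-2e^{-c_L\tau^2}$,
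$$
\Big\|\frac1n\sum_{i=1}^nZ_iZ_i^\top-\mathbb E[Z_1Z_1^\top]\Big\|_{\rm op}\le\max(\eta,\eta^2),\qquad\eta:=\frac{C_L\sqrt p+\tau}{\sqrt n}.
$$

Apply it to $Z_i=\mathbf 1[D_i=d]\,\Sigma^{-1/2}X_i$, whose second-moment matrix lies between $\varphi I$ and $I$. Take $\tau=\varphi\sqrt n/4$ and $c=\varphi^2/(4C_L)^2$, so that $\eta\le\varphi/2$. With probability tending to one,
$$
(\varphi/2)\Sigma\preceq\widehat\Sigma_d\preceq2\Sigma\qquad(d=0,1).
$$
On this event $\mathbf X_0$ has rank $p$, so (7) holds. Assumption 5.1 holds with $M^2=2B$ and $\phi_0^2=\varphi\Lambda^2/2$. Moreover, for every $y$,
$$
\|Ay\|_2^2\le(4/\varphi)\|\mathbf X_0\mathbf X_0^\dagger y\|_2^2\le(4/\varphi)\|y\|_2^2 .
$$
Thus (6) holds with $t^2=\log p$ if $C=6\sqrt{2B(\sigma_1^2+4\sigma_0^2/\varphi)}$. Corollary 5.4, applied conditionally on the design, gives both rates.

**Part (ii).** We first check Assumption 5.1. Clearly $M=1$ is admissible, and compatibility is vacuous when $\beta_0=0$. Let $\beta_0=e_1$. The diagonal entries of $\widehat\Sigma_1$ equal $m_1/n=1/2+o_P(1)$. By Hoeffding's inequality and a union bound, its largest off-diagonal entry in absolute value is $\rho=O_P(\sqrt{\log(p)/n})=o_P(1)$. For $\|v\|_1\le4|v_1|$,
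$$
\|v\|_n^2\ge(m_1/n)v_1^2-\rho\|v\|_1^2\ge(m_1/n-16\rho)v_1^2 .
$$
Hence $\phi_0^2=1/4$ is admissible with probability tending to one.

Next we show that the first step is negligible. Given the assignments, $\mathbf X_0\mathbf X_0^\top/p$ has unit diagonal and centered off-diagonal entries of variance $1/p$. Therefore
$$
\mathbb E\|\mathbf X_0\mathbf X_0^\top/p-I\|_F^2\le n^2/p\to0,
$$
and $\mathbf X_0\mathbf X_0^\top\succeq(p/2)I$ with probability tending to one. On that event,
$$
\|\widehat\beta^0\|_2^2=\mathbf Y_0^\top(\mathbf X_0\mathbf X_0^\top)^{-1}\mathbf Y_0\le2\|\mathbf Y_0\|_2^2/p=O_P(n/p).
$$
Given the assignments and the control data, $\|\widehat\beta^0\|_n^2$ has mean $(m_1/n)\|\widehat\beta^0\|_2^2$. It follows that $\|\widehat\beta^0\|_n=o_P(1)$.

Finally, $\mathbf Y_1=\mathbf X_1\beta_0+\mathbf x_p+\boldsymbol\varepsilon_1$. The $p$-th coordinate of the first-order condition for (2) reads
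$$
(\widehat\Sigma_1h)_p=m_1/n+\mathbf x_p^\top\boldsymbol\varepsilon_1/n-(\widehat\Sigma_1\widehat\beta^0)_p-\lambda z_p .
$$
The second term on the right is centered with variance at most $1/n$. The third is $o_P(1)$ by (10), and the fourth tends to zero. So $(\widehat\Sigma_1h)_p\to1/2$ in probability, and (10) with $M=1$ completes the proof. ∎
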